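# How far the Kolmogorov barrier can be broken: Target data-dependent interpolation with kernels of inverse multiquadric and Gaussian type

Claude

*Autonomous unpublished manuscript*

## Abstract

For Sobolev kernels, adapting the interpolation points to the target improves the worst-case uniform error by a factor $n^{-1/2}$, and the $f$-greedy algorithm realizes this optimal gain. We show that analytic kernels behave differently. We treat a class of translation invariant kernels that contains all inverse multiquadrics and Gaussians, on domains in $\mathbb R^d$ such as cubes, balls and simplices. Errors are measured in the worst case over the unit ball of the native space.

For $d\ge3$ we prove that the error of interpolation in $n$ optimally adapted points lies, up to polynomial factors, between the Kolmogorov widths of index $(d+1\pm\varepsilon)n$, for every $\varepsilon>0$. Hence adaptivity multiplies the constant in the exponential rate by exactly $(d+1)^{1/d}$. For $d=1,2$ we obtain two-sided bounds, and for the Gaussian the exact factors $1$ and $\sqrt2$.

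None of this exponential gain can be guaranteed by selecting points from a fixed candidate set of polynomial size, or by the weak versions of the $f$- and $f\cdot P$-greedy algorithms.

## 1 Introduction

Let $k$ be a continuous, strictly positive definite kernel on a compact set $\Omega\subset\mathbb R^d$, with $k(x,x)=1$. We write $\mathcal H$ for its native space, $\|\cdot\|$ for the norm of $\mathcal H$, and $\|\cdot\|_\infty$ for the uniform norm. The interpolant of $f\in\mathcal H$ on a finite set $X\subset\Omega$ is the orthogonal projection $\Pi_Xf$ onto $V(X)=\operatorname{span}\{k(\cdot,x):x\in X\}$. The power function is $P_X(x)=\operatorname{dist}(k(\cdot,x),V(X))$.

Points that do not depend on $f$ are limited by the Kolmogorov width
$$
d_n:=\inf_{\dim W\le n}\ \sup_{x\in\Omega}\operatorname{dist}(k(\cdot,x),W)
=\inf_{\dim W\le n}\ \sup_{h\perp W,\ \|h\|\le1}\|h\|_\infty. \tag{1}
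$$
They also attain it up to a factor $n+1$. Indeed, any $D$-dimensional space $U$ of continuous functions on a compact set has Fekete points $x_1,\dots,x_D$, which maximize the interpolation determinant and therefore satisfy
$$
\|u\|_\infty\le D\max_i|u(x_i)|,\qquad u\in U. \tag{2}
$$
Applied to $U=W$, this gives $d_n\le\inf_{|X|\le n}\|P_X\|_\infty\le(n+1)d_n$.

Wenzel, Santin and Haasdonk [1] showed that this barrier can be broken by letting the points depend on $f$. With $r_i=f-\Pi_{X_i}f$, their $\beta$-greedy algorithm adds to $X_i$ a maximizer of
$$
\eta_i(x)=|r_i(x)|^\beta P_{X_i}(x)^{1-\beta}.
$$
The values $\beta=0,\frac12,1$ give the $P$-, $f\cdot P$- and $f$-greedy algorithms. For algebraically decaying widths and $\beta\le1$, they gain a factor $n^{-\beta/2}$ up to a logarithm. For Sobolev kernels the logarithm was removed in [2], where the rate of $f$-greedy was also shown to be optimal.

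The exponential case is less well understood. If fixed points give the error $C_0e^{-c_0n^{\alpha}}$, then [1, Corollary 11] bounds the smallest $f$-greedy error among the steps $n+1,\dots,2n$ by $Cn^{-1/2}e^{-c_1n^\alpha}$ with $c_1=2^{-2-\alpha}c_0$. The entropy estimates of [2] do not improve this, see [2, Remark 15]. Sharper results, such as the univariate bounds in [3] and the comparison of sampling and Gelfand widths in [4], concern fixed points. To our knowledge it has been open whether target dependence can improve the exponent $c_0$, and by how much.

The limit for all selection rules is
$$
E_n:=\sup_{\|f\|\le1}\ \inf_{X\subset\Omega,\ |X|\le n}\|f-\Pi_Xf\|_\infty .
$$
Put
$$
\kappa_d:=\min\{2^{d-1},\,d+1\},
$$
so that $\kappa_1=1$, $\kappa_2=2$, and $\kappa_d=d+1$ for $d\ge3$. Under Assumption 1 below, which covers inverse multiquadrics and Gaussians on cubes, balls and simplices, we prove for every $\varepsilon\in(0,1)$ that
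$$
n^{-A}\,d_{\lceil(d+1+\varepsilon)n\rceil}\ \le\ E_n\ \le\ n^{A}\,d_{\lfloor(\kappa_d-\varepsilon)n\rfloor},\qquad n\ge n_0 .
$$
Here $A$ and $n_0$ depend on $k$, $\Omega$ and $\varepsilon$. Thus for $d\ge3$ each coordinate of a free point is worth as much as one more linear degree of freedom. This holds although the coefficients of the approximant are dictated by the interpolation conditions. In contrast, for $\beta\in\{0,\frac12,1\}$ the weak $\beta$-greedy algorithms of [2] have runs whose errors stay above $n^{-A}d_{\lceil(1+\varepsilon)n\rceil}$ for $n$ steps. In all lower bounds the target may depend on $n$.

Section 2 states the assumptions and collects basic estimates. Section 3 proves two results on polynomials, and Section 4 connects polynomials to kernel interpolants. The convergence rates follow in Section 5. Section 6 treats the two main examples, and Section 7 lists open questions.

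## 2 Background results on analytic kernels

The letters $c,C,A$ denote positive constants that may change from line to line. They depend only on $k$, $\Omega$ and parameters that have been fixed. The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries the normalized Lebesgue measure.

**Assumption 1.** The set $\Omega$ has nonempty interior and equals $\psi(\mathbb T^d)$ for a map $\psi$ whose components are trigonometric polynomials. The kernel is
$$
k(x,y)=\int_{\mathbb R^d}e^{i\omega\cdot(x-y)}w(\omega)\,d\omega
$$
with an even probability density $w$. For some $a,b,c>0$, one of the following holds.

- **(I)** $w(\omega)\ge ce^{-b|\omega|}$ and $\int e^{a|\omega|}w<\infty$. In this case put $\ell(t):=t$.
- **(II)** $w\ge c$ near the origin and $\int e^{a|\omega|^p}w<\infty$ for some $p>1$. In this case put $\ell(t):=t\log(2+t)$.

The cube is obtained from $\psi_i=\cos\theta_i$, the ball from $\psi_i=\sin\theta_1\cdots\sin\theta_{i-1}\cos\theta_i$, and the simplex by squaring the latter functions.

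We recall that
$$
\Big\|\sum_ic_ik(\cdot,x_i)\Big\|^2=\int|T|^2w,\qquad T(\omega)=\sum_ic_ie^{-i\omega\cdot x_i}. \tag{3}
$$
Moreover, every $f$ with $\|f\|\le1$ has the form $f(z)=\int e^{i\omega\cdot z}g(\omega)w(\omega)\,d\omega$ with $\int|g|^2w\le1$. Hence
$$
|f(z)|^2\le\int e^{2|\omega||\operatorname{Im}z|}w(\omega)\,d\omega. \tag{4}
$$
So these $f$ are holomorphic and uniformly bounded on a fixed tube around $\mathbb R^d$. The same holds for the periodic functions $f\circ\psi$ on a smaller tube.

**Lemma 2.** Under Assumption 1 the following hold.

a) For $\|f\|\le1$, the Fourier coefficient of $f\circ\psi$ of index $\nu$ has modulus at most $Ce^{-c\ell(|\nu|_\infty)}$.

b) $e^{-C\ell(n^{1/d})}\le d_n\le Ce^{-c\ell(n^{1/d})}$ for $n\ge1$.

c) Let $F$ be periodic, holomorphic and bounded by a fixed constant on a fixed tube. If $\|F\|_{L^2(\mathbb T^d)}\le t\le1$, then $\|\partial^\alpha F\|_\infty\le C_\alpha\, t\log^{|\alpha|+d}(2/t)$.

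*Proof.* a) Shift the contour of integration by $\tau$ in the variable with the largest $|\nu_i|$. A fixed small $\tau$ settles case (I). In case (II), (4) and Young's inequality give $|f(z)|\le C\exp(C|\operatorname{Im}z|^{p/(p-1)})$. The coefficient is therefore at most $C\exp(Ce^{q\tau}-\tau|\nu|_\infty)$ for a constant $q>0$, and we take $\tau=q^{-1}\log(2+|\nu|_\infty)$.

b) For the upper bound, let $W$ in (1) be spanned by the representers of the real Fourier coefficients of $f\circ\psi$ with $|\nu|_\infty\le M$, where $(2M+1)^d\le n$. Then use a).

For the lower bound let $m=\lfloor n^{1/d}\rfloor+1$, and take a grid of $m^d$ points in $\Omega$ with spacing $\delta/m$, where $\delta>0$ is small and fixed. Up to a unimodular factor, $T$ in (3) is a polynomial with coefficients $c_i$ and of degree less than $m$ in each variable $e^{-i\delta\omega_l/m}$. Let $\sum c_i^2=1$.

In case (I), integration over one period cell gives $\int|T|^2w\ge e^{-Cm}$. In case (II), take a grid of $m^d$ frequencies with spacing $c/m$ in a fixed cube on which $w\ge c$. The corresponding nodes on the unit circle are $c/m^2$-separated, so Lagrange's formula gives $\max|T|\ge(Cm^2)^{-dm}$ on this grid. Averaging over its translates gives $\int|T|^2w\ge e^{-Cm\log m}$.

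Given $W$ with $\dim W\le n$, we can choose the $c_i$ such that $s=\sum c_ik(\cdot,x_i)\perp W$. Then $\|s\|\le m^{d/2}\sup_x\operatorname{dist}(k(\cdot,x),W)$, and the claim follows.

c) The Fourier coefficients are bounded by $\min\{t,Ce^{-c|\nu|}\}$. Multiply by $|\nu|^{|\alpha|}$ and sum. ∎

By b), $\log(2/d_n)=O(n\log n)$. Logarithms of the width will therefore cost only polynomial factors.

**Lemma 3.** Under Assumption 1, for every $N\ge2$ there are orthonormal $\varphi_1,\dots,\varphi_N\in\mathcal H$ such that $\Theta r:=(\langle r,\varphi_l\rangle)_{l\le N}$ satisfies
$$
\|r\|_\infty\ge N^{-A}d_N\,|\Theta r|,\qquad r\in\mathcal H .
$$

*Proof.* Let $\varphi_l$ be the singular vectors, and $1\ge a_1\ge a_2\ge\dots>0$ the singular values, of the compact injective map $r\mapsto r\circ\psi\in L^2(\mathbb T^d)$. Then $\|r\|_\infty\ge a_N|\Theta r|$. By (1) and Lemma 2 c),
$$
d_N\le Ca_N\log^d(2/a_N)\le Ca_N^{1/2}.
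$$
The outer inequality gives $\log(2/a_N)=O(N\log N)$. The first one then gives $a_N\ge N^{-A}d_N$. ∎

## 3 Analysis in a polynomial setting

Let $\mathbb P_j$ be the space of real polynomials of total degree at most $j$, and let $N_j=\binom{j+d}{d}$ be its dimension. We write $J_yv=(\partial^\alpha v(y))_{|\alpha|\le j}\in\mathbb R^{N_j}$ for the $j$-jet of $v$ at $y$.

The upper bound on $E_n$ has two ingredients. About $N_j/\kappa_d$ free points can replace one jet, and jets are almost as informative as the same number of arbitrary linear functionals. The next two subsections prepare these steps.

### 3.1 Balanced point sets

**Definition 4.** Let $U$ be a finite-dimensional space of polynomials. A finite set $Z=\{z_i\}\subset\mathbb R^d$ is *balanced* for $U$ if

- **(B1)** there are weights $a_i$, all nonzero, with $\sum_ia_ip(z_i)=0$ for all $p\in U$;
- **(B2)** no nonzero $p\in U$ vanishes on $Z$ together with its gradient.

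Consider the moment map $(a,z)\mapsto\sum_ia_i\delta_{z_i}\in U^*$. At nonzero weights, the range of its differential is spanned by the evaluations of $p$ and $\nabla p$ on $Z$. So (B2) says that this differential is onto.

Such regular decompositions of zero are used by Buczyński and Michałek [5] to bound the maximal rank of three-way tensors. Closely related bounds for the Waring rank are those of Blekherman and Teitler [6] and, for $d=2$, of De Paris [7]. We need real points and a further independence property, and give a direct construction.

**Lemma 5.** Let $m\ge2$. Let $U$ consist of the polynomials of degree at most $2m-2$ in each of $x_1,\dots,x_{d-1}$ and at most $\kappa_dm-2$ in $x_d$. Then $U$ has a balanced set of $2^{d-1}m^d$ points.

*Proof.* Fix a monic univariate polynomial $g$ of degree $m$ with simple real zeros. For small $|y|$ the level set $\Gamma(y)=\{g=y\}$ consists of $m$ real points. Choose small numbers $y_0\ne y_1$, and distinct small numbers $t_\sigma$ for $\sigma\in\{0,1\}^{d-1}$. Put
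$$
\Gamma_\sigma=\prod_{i<d}\Gamma(y_{\sigma_i}),\qquad Z=\bigcup_\sigma\ \Gamma_\sigma\times\Gamma(t_\sigma).
$$

(B1). Let $\lambda_y(q)=\sum_{x\in\Gamma(y)}q(x)/g'(x)$ be the divided difference on $\Gamma(y)$. Write $q=\sum_lg^lq_l$ with $\deg q_l<m$. Then $\lambda_y(q)$ is the coefficient of $x^{m-1}$ in $\sum_ly^lq_l$. If $\deg q\le bm-2$, it is therefore a polynomial in $y$ of degree at most $b-2$, and it is zero for $b=1$. In particular, $\lambda_{y_0}$ and $\lambda_{y_1}$ agree up to degree $2m-2$.

The weights $c_\sigma=\prod_{\sigma'\ne\sigma}(t_\sigma-t_{\sigma'})^{-1}$ annihilate polynomials of degree at most $2^{d-1}-2$, and $\kappa_d\le2^{d-1}$. Hence
$$
\sum_\sigma c_\sigma\,\lambda_{y_{\sigma_1}}\otimes\dots\otimes\lambda_{y_{\sigma_{d-1}}}\otimes\lambda_{t_\sigma}
$$
annihilates $U$. All its weights are nonzero.

(B2). Let $p\in U$ and $\nabla p$ vanish on $Z$. On a line through a point of $Z$ in a coordinate direction $i<d$, the polynomial $p$ has $m$ double zeros and thus vanishes identically. So $p=0$ on $\Gamma_\sigma\times\Gamma(t_{\sigma'})$ whenever $\sigma$ and $\sigma'$ differ in one entry.

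For $x'\in\Gamma_\sigma$, it follows that $p(x',\cdot)$ has $m$ double zeros and $(d-1)m$ further zeros. Since $\kappa_d\le d+1$, it vanishes identically. The sets $\Gamma_\sigma$ together form a tensor grid with $2m$ nodes in each direction, so $p=0$. ∎

We pass to total degree by a degeneration in the style of Viro's patchworking, compare [8]. Let $\rho_j$ be the least size of a balanced set for $\mathbb P_j$.

**Lemma 6.**

a) $\limsup_{j\to\infty}\rho_j/N_j\le1/\kappa_d$.

b) If $Z$ is balanced for $\mathbb P_j$ and $|Z|=\rho_j$, then the evaluations at $Z$ are linearly independent on $\mathbb P_{j+1}$.

*Proof.* a) Partition $\mathbb N_0^d$ into boxes with side lengths $2m-1,\dots,2m-1,\kappa_dm-1$. We claim that the span of the monomials with exponents in any $K$ boxes has a balanced set of $K2^{d-1}m^d$ points in $(0,\infty)^d$.

For $K=1$ the space is $x^\gamma U$ with $U$ from Lemma 5. Translate that balanced set into $(0,\infty)^d$ and divide its weights by $z_i^\gamma$.

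For $K>1$, split the boxes into two nonempty groups $S\subset\{\alpha_i\le l\}$ and $S'\subset\{\alpha_i\ge l+1\}$, for suitable $i$ and $l$. By induction they have balanced configurations $(a,z)$ and $(a',z')$. Multiply the $i$-th coordinates of $z'$ by $t^{-2}$ and the weights $a'$ by $t^{2l+1}$. Let $M_\alpha$ denote the moment of $x^\alpha$. Up to nonzero factors, the moments of the union are
$$
\begin{aligned}
&M_\alpha(a,z)+t^{2(l-\alpha_i)+1}M_\alpha(a',z'),&&\alpha\in S,\\
&t^{2(\alpha_i-l)-1}M_\alpha(a,z)+M_\alpha(a',z'),&&\alpha\in S'.
\end{aligned}
$$
All exponents of $t$ are positive. At $t=0$ this map of $(a,z,a',z')$ vanishes at the given configuration and has a surjective differential there. By the implicit function theorem it has a nearby zero with surjective differential for small $t>0$. The weights remain nonzero, and the points remain positive and distinct. This proves the claim.

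As $j\to\infty$, the set $\{|\alpha|\le j\}$ is covered by $(1+o(1))N_j/((2m-1)^{d-1}(\kappa_dm-1))$ boxes. A balanced set for a space is also balanced for its subspaces. Letting $m\to\infty$ gives a).

b) Suppose that weights $b$ on $Z$ annihilate $\mathbb P_{j+1}$, with $b_1\ne0$. For every affine function $L$, the weights $a_i+L(z_i)b_i$ annihilate $\mathbb P_j$. Take $L(z_1)=-a_1/b_1$ and a generic gradient. Then exactly the first of these weights vanishes, so $Z\setminus\{z_1\}$ satisfies (B1).

If $p\in\mathbb P_j$ and $\nabla p$ vanish on $Z\setminus\{z_1\}$, then applying $b$ to $p$ and to its partial derivatives shows that they vanish at $z_1$ too. Hence $Z\setminus\{z_1\}$ also satisfies (B2), which contradicts minimality. ∎

### 3.2 Stable Hermite data for arbitrary subspaces

Generic jets of fixed order impose the expected number of conditions on the full space of polynomials of high degree [9]. We need an approximate version of this fact that holds for arbitrary subspaces and has polynomial stability constants. The order $j\ge1$ is fixed throughout.

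**Lemma 7.** Let $V$ be a finite-dimensional real vector space of entire functions that are real on $\mathbb R^d$. Assume that $J_y:V\to\mathbb R^{N_j}$ is onto for no $y\in[-1,1]^d$. If $\dim V>j(S+1)^{d-1}$ for an integer $S\ge0$, then some nonzero $v\in V$ has vanishing Taylor polynomial of degree $S$ at the origin.

*Proof.* All minors of order $N_j$ of the jet matrix vanish identically. Its rows are thus dependent over the field of meromorphic functions. After clearing denominators, we obtain a nonzero operator $\mathcal D=\sum_{|\alpha|\le j}c_\alpha(y)\partial^\alpha$ with entire coefficients that annihilates $V$.

Expanding the $c_\alpha$ in power series gives
$$
\mathcal Dy^\nu=\sum_\gamma q_\gamma(\nu)y^{\nu+\gamma},\qquad \gamma\in\mathbb Z^d,\ \gamma_i\ge-j,
$$
with polynomials $q_\gamma$ of degree at most $j$. They are not all zero, because products of falling factorials are linearly independent. Let $\gamma$ be the first index with $q_\gamma\ne0$ in the graded lexicographic order.

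If $v_\nu y^\nu$ is the first nonzero term of $v\in V$, then the coefficient of $y^{\nu+\gamma}$ in $\mathcal Dv$ is $v_\nu q_\gamma(\nu)$. Hence $q_\gamma(\nu)=0$. By the Schwartz–Zippel lemma, $q_\gamma$ has at most $j(S+1)^{d-1}$ zeros in $\{0,\dots,S\}^d$. Some nonzero $v\in V$ has vanishing Taylor coefficients at all of them, and its first term then has degree greater than $S$. ∎

Let $\mathcal T_M$ be the space of real trigonometric polynomials of degree at most $M$ in each variable, with the $L^2(\mathbb T^d)$ norm. The next proof localizes by a trace count of the kind introduced by Landau [10].

**Lemma 8.** Let $\varepsilon>0$. There are $c>0$ and $M_0$ with the following property. If $M\ge M_0$, $V\subset\mathcal T_M$ is a subspace and $\dim V\ge\varepsilon M^d$, then for some $\theta$ the map $J_\theta:V\to\mathbb R^{N_j}$ has $N_j$ singular values that are at least $c$. The point $\theta$ may be taken from any prescribed dense set.

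*Proof.* Let $R$ be a large integer, to be chosen depending only on $d,j,\varepsilon$. For $M\ge R$ put
$$
h=R/M,\qquad S=4dR,\qquad \delta=(2R)^{d/2}2^{-dR},\qquad (B_\theta v)(z)=\Big(\frac h{2\pi}\Big)^{d/2}v(\theta+hz).
$$
Then $B_\theta:V\to L^2([-1,1]^d)$ has norm at most one. The Cauchy–Schwarz inequality for the Fourier series gives
$$
|B_\theta v(z)|\le R^{d/2}e^{R|z|_1}\|v\|_{L^2},\qquad z\in\mathbb C^d. \tag{5}
$$
For $z\in[-1,1]^d$, apply Cauchy's estimate to $t\mapsto B_\theta v(tz)$ on $|t|=2$. It shows that the Taylor remainder after degree $S$ is at most
$$
R^{d/2}e^{2dR}2^{-S}\|v\|_{L^2}\le R^{d/2}2^{-dR}\|v\|_{L^2}.
$$
So $B_\theta$ differs from an operator of rank at most $(S+1)^d$ by at most $\delta$ in the Hilbert–Schmidt norm.

The mean of $\|B_\theta\|_{HS}^2$ over $\theta$ is $(h/\pi)^d\dim V\ge\varepsilon(R/\pi)^d$. Fix $\theta$ with at least this value, and let $D$ be the number of singular values of $B_\theta$ that are at least $2\delta$. Then
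$$
\varepsilon(R/\pi)^d\le D+4\delta^2(S+1)^d+\delta^2 .
$$
For large $R$ this forces $D\ge D_0:=j(S+1)^{d-1}+1$.

Restrict $B_\theta$ to its first $D_0$ singular vectors. This gives a linear map $\Lambda$ from $\mathbb R^{D_0}$ into the entire functions that are real on $\mathbb R^d$, with
$$
|\Lambda a(z)|\le R^{d/2}e^{R|z|_1}|a|,\qquad \|\Lambda a\|_{L^2([-1,1]^d)}\ge2\delta|a| .
$$
The family of all linear maps with these two properties does not depend on $M$ or $V$. It is compact by Montel's theorem.

For any member of the family and $a\ne0$, the Taylor polynomial of degree $S$ of $\Lambda a$ is nonzero, because the remainder has norm at most $\delta|a|$. By Lemma 7, $J_y\Lambda$ is onto for some $y\in[-1,1]^d$. The maximum over $y$ of the $N_j$-th singular value of $J_y\Lambda$ is thus a positive continuous function on the family, and it is bounded below by some $2c>0$.

The jet $J_{\theta+hy}v$ arises from $J_yB_\theta v$ by multiplying the entries by the factors $(2\pi/h)^{d/2}h^{-|\alpha|}\ge1$. So the bound $2c$ holds at $\theta+hy$, and the bound $c$ holds in a neighborhood of this point. ∎

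**Proposition 9.** Let $\varepsilon>0$. There is $A$ such that for all large $M$ and every subspace $U\subset\mathcal T_M$ there are finite sets $Y',X'\subset\mathbb T^d$ with $|Y'|\le\dim U/N_j$, $|X'|\le\varepsilon M^d$ and
$$
\|u\|_\infty\le M^A\Big(\max_{\theta\in Y'}|J_\theta u|+\max_{\theta\in X'}|u(\theta)|\Big),\qquad u\in U .
$$
The set $Y'$ may be taken from any prescribed dense set.

*Proof.* Put $U_0=U$. While $\dim U_{i-1}\ge\varepsilon M^d/2$, choose $\theta_i$ by Lemma 8 for $U_{i-1}$ and let $U_i=U_{i-1}\cap\ker J_{\theta_i}$. This stops after $K\le\dim U/N_j$ steps. Let $Y'=\{\theta_1,\dots,\theta_K\}$ and $\mathcal Ju=(J_{\theta_i}u)_{i\le K}$.

The map $\mathcal J$ vanishes on $U_K$. On $\bigoplus_i(U_{i-1}\ominus U_i)$ it is a block triangular square matrix of size $D=KN_j\le(2M+1)^d$, and its determinant has modulus at least $c^D$. For large $M$ we have $c\ge1/M$ and $\|\mathcal J\|\le M^{A_1}$ with $A_1=A_1(d,j)$. Hence at most $(A_1+1)D/A_2$ of its singular values lie below $M^{-A_2}$. For a suitable constant $A_2$, this number is at most $\varepsilon M^d/2$.

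Let $U'$ be spanned by $U_K$ and the corresponding singular vectors, and let $X'$ be a set of Fekete points of $U'$. Then $|X'|\le\varepsilon M^d$. Split $u=u'+u''$ orthogonally with $u'\in U'$. We have
$$
\|u''\|_\infty\le(2M+1)^{d/2}M^{A_2}|\mathcal Ju|,
$$
and (2) gives $\|u'\|_\infty\le|X'|\,(\max_{X'}|u|+\|u''\|_\infty)$. ∎

## 4 Analysis in the kernel setting

Assumption 1 is in force from now on.

### 4.1 Replacing Hermite data by free points

It is not enough to find a good approximant in $V(X)$, because $\Pi_X$ may have a very large norm on $C(\Omega)$. We therefore control the limit of the interpolants themselves as the points coalesce. For clusters of fixed shape, such limits are related to the least interpolation of de Boor and Ron [11]. Here the shape is perturbed according to the target.

**Theorem 10.** Let $Y\subset\operatorname{int}\Omega$ and $X_0\subset\Omega$ be finite, and let $f\in\mathcal H$. There is $h\in\mathcal H$ with $\|h\|\le\|f\|$, $h|_{X_0}=0$ and $J_yh=0$ for all $y\in Y$, such that
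$$
\inf\big\{\|f-\Pi_Xf-h\|:\ X\subset\Omega,\ |X|\le\rho_j|Y|+|X_0|\big\}=0 .
$$

*Proof.* We may assume $X_0\cap Y=\emptyset$. Put $k_{y,\alpha}=\partial_y^\alpha k(\cdot,y)/\alpha!$. The elements $k_{y,\alpha}$ for $y\in Y$, $|\alpha|\le j+1$, together with $k(\cdot,x)$ for $x\in X_0$, are linearly independent. Indeed, a dependence would give a nontrivial exponential polynomial that vanishes near $\omega=0$.

Let $Z=\{z_i\}$ be balanced for $\mathbb P_j$ with $|Z|=\rho_j$. Let $\mathcal B$ be the space of all weight vectors on $Z$ that annihilate $\mathbb P_j$. Let $W$ be the linear space of the functions
$$
g=\sum_{x\in X_0}u_xk(\cdot,x)+\sum_{y\in Y}\Big(\sum_{|\alpha|\le j}v_{y,\alpha}k_{y,\alpha}+\sum_{|\alpha|=j+1}\Big(\sum_ib_{y,i}z_i^\alpha\Big)k_{y,\alpha}\Big),
$$
where $u_x$ and $v_{y,\alpha}$ are arbitrary and $b_y\in\mathcal B$. Let $g^*$ be the orthogonal projection of $f$ onto $W$. Then $h=f-g^*$ has the stated norm bound and vanishing properties.

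Fix $\delta>0$. By (B1) there is $g\in W$ with $\|g-g^*\|\le\delta$ and all $b_{y,i}\ne0$. The moment map of $\mathbb P_j$ vanishes at $(b_y,Z)$ and is a submersion there. So for $t\downarrow0$ there are $(b_y(t),z_y(t))\to(b_y,Z)$ with
$$
\sum_ib_{y,i}(t)z_{y,i}(t)^\alpha=t^{j+1-|\alpha|}v_{y,\alpha},\qquad|\alpha|\le j .
$$
Put $X_t=X_0\cup\{y+tz_{y,i}(t)\}_{y,i}$, which lies in $\Omega$ for small $t$. For any vector $c_y$, Taylor's formula in $\mathcal H$ gives
$$
t^{-j-1}\sum_ic_{y,i}\,k(\cdot,y+tz_{y,i}(t))=\sum_{|\alpha|\le j+1}\mu_{y,\alpha}k_{y,\alpha}+O(t|c_y|), \tag{6}
$$
where
$$
\mu_{y,\alpha}=t^{|\alpha|-j-1}\sum_ic_{y,i}z_{y,i}(t)^\alpha .
$$
The choice $c_y=b_y(t)$ yields functions $g_t\in V(X_t)$ with $g_t\to g$.

Now expand the interpolant $s_t=\Pi_{X_t}f$ in the same way, with coefficients $u(t)$ on $X_0$ and $c_y(t),\mu_y(t)$ as in (6). By Lemma 6 b), $|c_y(t)|\le C|\mu_y(t)|$ for small $t$. Linear independence then gives
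$$
|u(t)|+|\mu(t)|\le C\|f\|+Ct|\mu(t)|,
$$
with $C$ independent of $t$. Thus $u(t)$, $\mu(t)$ and $c(t)$ are bounded, and they converge along a subsequence.

For $|\alpha|\le j$ we have $\sum_ic_{y,i}(t)z_{y,i}(t)^\alpha=t^{j+1-|\alpha|}\mu_{y,\alpha}(t)\to0$. The limit of $c_y(t)$ therefore belongs to $\mathcal B$, and $s_t$ converges along the subsequence to some $s\in W$.

Since $\|f-s_t\|\le\|f-g_t\|$, we obtain $\|f-s\|\le\|f-g\|$. Both $s$ and $g$ lie in $W$, so Pythagoras' theorem gives $\|s-g^*\|\le\|g-g^*\|\le\delta$. Finally $f-s_t-h=g^*-s_t$, and $\delta$ was arbitrary. ∎

### 4.2 A polynomial model for kernel expansions

The lower bound will count parameters. Since the coefficients of an interpolant can be arbitrarily large, we need an approximation whose error depends only on its native space norm.

**Lemma 11.** Let $n$ be large and $\|\varphi\|\le1$. There is $p\in\mathbb P_{n^2}$ such that every $s=\sum_{i\le n}c_ik(\cdot,x_i)$ with $x_i\in\Omega$ satisfies
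$$
\Big|\langle s,\varphi\rangle-\sum_ic_ip(x_i)\Big|\le e^{-n}\|s\| .
$$

*Proof.* Let $Q=[-R,R]^d\supset\Omega$, $\mu=\sum c_i\delta_{x_i}$ and $I=\{0,\dots,n-1\}^d$. Put
$$
\mathfrak m=\max_{\alpha\in I}|\mu(x^\alpha)|,\qquad [q]=\max_{\alpha\in I}\ \sup_Q|\partial^\alpha q|/\alpha! .
$$
The points $x_i$ lie on a tensor grid in $Q$ with $n$ nodes in each direction. The value $\mu(q)$ does not change if a smooth function $q$ is replaced by its Newton interpolant on this grid. The divided differences of $q$ are at most $[q]$, and the coefficients of each Newton polynomial have absolute sum at most $(1+R)^{dn}$. Therefore
$$
|\mu(q)|\le C^n\,\mathfrak m\,[q]. \tag{7}
$$

In particular, $|\mu(x^\nu)|\le C^n(1+R)^{|\nu|}\mathfrak m$ for all $\nu$. Fix a cube $Q'$ around the origin on which $w\ge c$. On $Q'$, the function $T(\omega)=\sum_\nu\mu(x^\nu)(-i\omega)^\nu/\nu!$ differs from its Taylor polynomial of degree $2dn$ by at most $C^n\mathfrak m/(2dn)!$. Expansion in Legendre polynomials shows that the coefficients of a polynomial of this degree are at most $C^n$ times its $L^2(Q')$ norm. With (3) we get
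$$
\frac{\mathfrak m}{(dn)!}\le C^n\Big(\|s\|+\frac{\mathfrak m}{(2dn)!}\Big).
$$
For large $n$ the last term can be absorbed, so $\mathfrak m\le e^{Cn\log n}\|s\|$.

By (4), the Chebyshev expansion of $\varphi$ on $Q$, truncated at total degree $n^2$, is a polynomial $p$ with $|\varphi-p|\le Ce^{-cn^2}$ on a fixed complex neighborhood of $Q$. Cauchy's estimates give $[\varphi-p]\le C^ne^{-cn^2}$. Since $\langle s,\varphi\rangle=\mu(\varphi)$, the claim follows from (7). ∎

## 5 Convergence rates for target data-dependent interpolation

### 5.1 Optimally selected points

**Theorem 12.** Let Assumption 1 hold and let $\varepsilon\in(0,1)$. There are $A$ and $n_0$ such that for all $n\ge n_0$
$$
n^{-A}\,d_{\lceil(d+1+\varepsilon)n\rceil}\ \le\ E_n\ \le\ n^{A}\,d_{\lfloor(\kappa_d-\varepsilon)n\rfloor}.
$$

*Proof of the upper bound.* Let $N=\lfloor(\kappa_d-\varepsilon)n\rfloor$. By Lemma 6 we can fix $j\ge1$ with $\rho_j/N_j\le1/(\kappa_d-\varepsilon/2)$. Let $S_M$ be the Fourier projection onto $\mathcal T_M$, where $M=\lceil LN^{1/d}\rceil$. By Lemma 2 a) and b), we can fix $L$ so large that
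$$
\|g\circ\psi-S_M(g\circ\psi)\|_{C^j}\le d_N\qquad\text{for }\|g\|\le1 .
$$

Choose a space $W$ with $\dim W\le N$ that attains $d_N$ in (1) within a factor two, and let $\Pi_W$ be the orthogonal projection onto it. Put $U=\{S_M(g\circ\psi):g\in W\}$. For $\|h\|\le1$ we have $\|h-\Pi_Wh\|_\infty\le2d_N$. Lemma 2 c) therefore shows that $u_h=S_M((\Pi_Wh)\circ\psi)\in U$ satisfies
$$
\|h\circ\psi-u_h\|_{C^j}\le n^Ad_N. \tag{8}
$$

Since $\Omega$ has interior points, the trigonometric polynomial $\det D\psi$ is not identically zero. Apply Proposition 9 to $U$ with a parameter $\varepsilon'$, taking $Y'$ from the dense set $\{\det D\psi\ne0\}$. Then $Y=\psi(Y')$ lies in the interior of $\Omega$. With $X_0=\psi(X')$ and $\varepsilon'$ small but fixed,
$$
\rho_j|Y|+|X_0|\le\frac{\kappa_d-\varepsilon}{\kappa_d-\varepsilon/2}\,n+\varepsilon'M^d\le n .
$$

Given $\|f\|\le1$, take $h$ from Theorem 10. The jets of $h\circ\psi$ vanish on $Y'$ and its values vanish on $X'$. By (8), the corresponding data of $u_h$ are at most $n^Ad_N$. Proposition 9 and (8) now give $\|h\|_\infty\le n^Ad_N$, with a larger $A$. Since $\|\cdot\|_\infty\le\|\cdot\|$, Theorem 10 completes the proof.

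*Proof of the lower bound.* We use an algebraic parameter count, in the tradition of Warren [12]. Let $N=\lceil(d+1+\varepsilon)n\rceil$. Take $\varphi_l$ and $\Theta$ from Lemma 3, and polynomials $p_l$ for $\varphi_l$ from Lemma 11. The map
$$
\Psi(c,x)=\Big(\sum_{i\le n}c_ip_l(x_i)\Big)_{l\le N}
$$
is polynomial of degree at most $n^2+1$ in $(d+1)n$ variables.

The homogeneous polynomials $Q$ of degree $D$ on $\mathbb R^N$ form a space of dimension at least $(D/N)^{N-1}$. The compositions $Q\circ\Psi$ lie in a space of dimension at most $(D(n^2+2))^{(d+1)n}$. Take $D=n^{A'}$ with a large integer $A'=A'(d,\varepsilon)$. For large $n$ the first number exceeds the second, so $Q\circ\Psi=0$ for some $Q\ne0$.

Let $\xi$ maximize $|Q|$ on the unit sphere. By Bernstein's inequality on great circles, every zero of $Q$ on the sphere has angular distance at least $1/D$ from $\xi$. As $Q$ is homogeneous, $\xi$ has distance at least $\sin(1/D)\ge1/(2D)$ from the range of $\Psi$.

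Put $f=\sum\xi_l\varphi_l$. For any $X$ with $|X|\le n$ we have $\|\Pi_Xf\|\le1$, so Lemma 11 gives
$$
|\Theta(f-\Pi_Xf)|\ge\frac1{2D}-\sqrt N\,e^{-n}\ge\frac1{4D}.
$$
Lemma 3 completes the proof. ∎

For a positive sequence $(a_n)$ define its exponential rate by
$$
\operatorname{rate}(a_n):=\liminf_{n\to\infty}\frac{-\log a_n}{\ell(n^{1/d})}.
$$
Lemma 2 b) shows that $0<\operatorname{rate}(d_n)<\infty$.

**Corollary 13.** Under Assumption 1,
$$
\kappa_d^{1/d}\operatorname{rate}(d_n)\le\operatorname{rate}(E_n)\le(d+1)^{1/d}\operatorname{rate}(d_n).
$$
In particular, $\operatorname{rate}(E_n)=(d+1)^{1/d}\operatorname{rate}(d_n)$ for $d\ge3$.

*Proof.* Polynomial factors do not affect the rate. The sequence $d_n$ is monotone, and $\ell(\lambda t)/\ell(t)\to\lambda$ as $t\to\infty$. Hence both $d_{\lfloor\lambda n\rfloor}$ and $d_{\lceil\lambda n\rceil}$ have the rate $\lambda^{1/d}\operatorname{rate}(d_n)$. Apply Theorem 12 and let $\varepsilon\to0$. ∎

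### 5.2 Candidate sets and weak greedy algorithms

In computations the selection criterion is usually maximized over a finite set $G\subset\Omega$. Inexact maximization on all of $\Omega$ is described by the weak $\beta$-greedy algorithm of [2]. For a fixed $\gamma\in(0,1)$, it accepts any point with $\eta_i(x_{i+1})\ge\gamma\max_\Omega\eta_i$.

**Theorem 14.** Let Assumption 1 hold, let $\varepsilon>0$, and put $N=\lceil(1+\varepsilon)n\rceil$. For all large $n$ the following hold.

a) For every finite $G\subset\Omega$ there is $f$ with $\|f\|\le1$ such that
$$
\min_{X\subset G,\ |X|\le n}\|f-\Pi_Xf\|_\infty\ge n^{-A}(2|G|+2)^{-1-1/\varepsilon}\,d_N ,
$$
where $A$ does not depend on $G$.

b) For fixed rational $\beta\in[0,1]$ and $\gamma\in(0,1)$, there are $f$ with $\|f\|\le1$ and a run of the weak $\beta$-greedy algorithm on $\Omega$ such that
$$
\min_{0\le i\le n}\|r_i\|_\infty\ge n^{-A}d_N .
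$$

*Proof.* a) Let $\Theta$ be as in Lemma 3. The spaces $\Theta V(X)$ are contained in at most $(|G|+1)^n$ subspaces of $\mathbb R^N$ of dimension $n$. The Euclidean unit balls satisfy $B^n\times B^{N-n}\subset\sqrt2B^N$. Hence the $\delta$-neighborhood of one such subspace covers at most a fraction $2^{N/2}\delta^{N-n}$ of $B^N$.

For $\delta=(2|G|+2)^{-N/(N-n)}$ these fractions sum to less than one. Choose $\xi\in B^N$ outside all the neighborhoods and put $f=\sum\xi_l\varphi_l$. The claim follows from Lemma 3 and $N/(N-n)\le1+1/\varepsilon$.

b) Let $G$ be the image under $\psi$ of the uniform grid with $n^{2d+3}$ nodes in each direction. We show that $G$ contains an admissible next point whenever $\|f\|\le1$ and $\|r_i\|_\infty\ge e^{-n^2}$.

Write $\beta=p/q$ with integers $0\le p\le q$, and let $x^*$ maximize $\eta_i$. Since $|r_i|\le\eta_i\le P_{X_i}$, we have $P_{X_i}(x^*)>0$. Put
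$$
h=\frac{k(\cdot,x^*)-\Pi_{X_i}k(\cdot,x^*)}{P_{X_i}(x^*)},\qquad F=(r_i^{\,p}h^{q-p})\circ\psi .
$$
Then $\|h\|=1$ and $|h|\le P_{X_i}$, with equality at $x^*$. It follows that $|F|\le(\eta_i\circ\psi)^q$ and
$$
t:=\|F\|_\infty=\eta_i(x^*)^q\in[e^{-qn^2},1].
$$
Lemma 2 c) gives $\|\nabla F\|_\infty\le Ctn^{2d+2}$. For large $n$, some grid point thus has $|F|\ge\gamma^qt$. Its image is admissible, and it does not belong to $X_i$ because $\eta_i$ vanishes there.

Now take $f$ from a) for this set $G$. Since $|G|$ is polynomial in $n$, all residuals on subsets of $G$ of size at most $n$ have uniform norm at least $n^{-A}d_N$. By Lemma 2 b), this exceeds $e^{-n^2}$ for large $n$. By induction the algorithm can stay in $G$ for $n$ steps. ∎

Letting $\varepsilon\to0$ shows that the worst-case rate of these weak algorithms is at most $\operatorname{rate}(d_n)$. The same holds for every selection rule on prescribed candidate sets $G_n$ with $\log|G_n|=o(\ell(n^{1/d}))$. For $d\ge2$, Corollary 13 shows that this falls short of the optimal rate.

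## 6 Examples

### 6.1 Inverse multiquadrics

Let $k(x,y)=(1+|x-y|^2)^{-s}$ with $s>0$. Its spectral density is a positive multiple of $|\omega|^{s-d/2}K_{s-d/2}(|\omega|)$, where $K$ is the modified Bessel function, so (I) holds. Other shape parameters amount to rescaling $\Omega$.

Let $c_0\in(0,\infty)$ be the supremum of all $c$ for which fixed points achieve the worst-case error $O(e^{-cn^{1/d}})$. For $d\ge3$, the corresponding supremum for target-dependent points is exactly $(d+1)^{1/d}c_0$. For $d=2$ it lies in $[\sqrt2\,c_0,\sqrt3\,c_0]$. For the weak $f$-greedy algorithm it is at most $c_0$.

### 6.2 The Gaussian kernel

The Gaussian shows that $\kappa_d$ cannot be increased in Theorem 12 for $d=1,2$ either. The last step of the proof is a quantitative form of the argument behind the Waring rank of monomials [13].

**Proposition 15.** Let $k(x,y)=e^{-|x-y|^2/2}$ and let $\Omega$ be as in Assumption 1. For every $d\ge1$,
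$$
\log d_n\sim-\frac{(d!\,n)^{1/d}\log n}{2d},\qquad \log E_n\sim-\frac{(\kappa_d\,d!\,n)^{1/d}\log n}{2d}.
$$

*Proof.* The functions $e_\nu(x)=x^\nu e^{-|x|^2/2}/\sqrt{\nu!}$ form an orthonormal basis of $\mathcal H$ [14]. Let $h=\sum h_\nu e_\nu$ with $\|h\|\le1$. By the Cauchy–Schwarz inequality, the terms with $|\nu|>m$ contribute at most $C^mm^{-m/2}$ on $\Omega$.

The absolute sum of the coefficients of a polynomial of degree $2m$ is at most $C^m$ times its uniform norm on a fixed cube in $\Omega$. Also $\nu!\le(2m)^{|\nu|}$ for $|\nu|\le2m$. Truncation at degree $2m$ therefore gives
$$
|h|_m:=\sum_{|\nu|\le2m}|h_\nu|\,m^{-|\nu|/2}\le C^m\big(\|h\|_\infty+m^{-m}\big). \tag{9}
$$

If $n\ge N_m$, the tail bound and (1) give $d_n\le C^mm^{-m/2}$. If $n<N_m$, every $n$-dimensional space is orthogonal to some unit vector $h\in\operatorname{span}\{e_\nu:|\nu|\le m\}$. This vector has $|h|_m\ge m^{-m/2}$, so (9) gives $d_n\ge C^{-m}m^{-m/2}$ for large $m$. The first assertion follows. By Theorem 12, it remains to bound $E_n$ from below for $d\le2$.

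Let $b=\lfloor n^{1/d}\rfloor$, $m=db$, $\mathbf b=(b,\dots,b)$ and $f=e_{\mathbf b}$. Let $|X|\le n$ and $r=f-\Pi_Xf$. The coefficients of $\Pi_Xf$ are $\mu(x^\nu)/\sqrt{\nu!}$ for a signed measure $\mu$ on $X$. Since $n<(b+1)^d$, some nonzero $p=\sum_{\gamma\le\mathbf b}p_\gamma x^\gamma$ vanishes on $X$. Choose $\alpha$ to maximize $|p_\alpha|b^{|\alpha|}$. The identity $\mu(x^{\mathbf b-\alpha}p)=0$ reads
$$
p_\alpha\sqrt{\mathbf b!}=\sum_{\gamma\le\mathbf b}p_\gamma\,r_\nu\sqrt{\nu!},\qquad\nu=\mathbf b-\alpha+\gamma .
$$
Here $|p_\gamma/p_\alpha|\le b^{m-|\nu|}$, and $l!/b!\le e^bb^{l-b}$ for $0\le l\le2b$. Hence
$$
1\le e^{m/2}\sum_{|\nu|\le2m}|r_\nu|\,b^{(m-|\nu|)/2}\le(ed)^{m/2}m^{m/2}|r|_m .
$$
By (9), $E_n\ge C^{-m}m^{-m/2}$ for large $n$. For $d=1,2$ we have $d^d=\kappa_dd!$, so $m\sim(\kappa_dd!\,n)^{1/d}$. ∎

## 7 Conclusion and outlook

For the kernels and domains of Assumption 1 and $d\ge3$, we have determined how far target dependence can improve the exponential rate of kernel interpolation: $n$ free points match the Kolmogorov width of index about $(d+1)n$. The optimality of $f$-greedy selection for Sobolev kernels does not extend to this class when $d\ge2$, at least for the weak and discretized algorithms.

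Three questions remain open. First, for $d=1,2$ the exact factor has been found here only for the Gaussian. Second, Theorem 14 does not cover exact maximization over the continuum, for which we only have the lower bound of Theorem 12. Third, the points of Theorem 10 coalesce and are not nested, so they do not provide a practical algorithm. Theorem 14 a) shows that any exponential gain needs very finely resolved locations, but it does not exclude well separated points.

## References

[1] T. Wenzel, G. Santin, B. Haasdonk. Analysis of target data-dependent greedy kernel algorithms: Convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. *Constr. Approx.* 57 (2023). arXiv:2105.07411.

[2] G. Santin, T. Wenzel, B. Haasdonk. On the optimality of target-data-dependent kernel greedy interpolation in Sobolev reproducing kernel Hilbert spaces. *SIAM J. Numer. Anal.* 62 (2024). Numbering as in arXiv:2307.09811.

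[3] T. Karvonen, Y. Suzuki. Approximation in Hilbert spaces of the Gaussian and related analytic kernels. arXiv:2209.12473.

[4] S. Neumayer, T. Ullrich. A sharp bound for sampling widths in the uniform norm: kernel $D$-optimal designs and oversampling. arXiv:2609.15556.

[5] J. Buczyński, M. Michałek. The asymptotics of maximal rank of three-way tensors. arXiv:2611.34052.

[6] G. Blekherman, Z. Teitler. On maximum, typical and generic ranks. *Math. Ann.* 362 (2015).

[7] A. De Paris. The asymptotic leading term for maximum rank of ternary forms of a given degree. arXiv:1510.08048.

[8] J. Draisma. A tropical approach to secant dimensions. *J. Pure Appl. Algebra* 212 (2008).

[9] J. Alexander, A. Hirschowitz. An asymptotic vanishing theorem for generic unions of multiple points. *Invent. Math.* 140 (2000).

[10] H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.* 117 (1967).

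[11] C. de Boor, A. Ron. On multivariate polynomial interpolation. *Constr. Approx.* 6 (1990).

[12] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133 (1968).

[13] E. Carlini, M. V. Catalisano, A. V. Geramita. The solution to the Waring problem for monomials and the sum of coprime monomials. *J. Algebra* 370 (2012).

[14] I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* 52 (2006).
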